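# Deterministic Pushdown Modules for ProbTA: An Exponential Saving and Its Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proof rule ProbTA of Li, Han and He bounds the violation probability of a program through an automaton that covers its violating traces. Their algorithm uses a finite automaton and evaluates it by its MDP upper bound. We ask what is gained by giving this automaton a stack. Our test case is a three-dimensional random walk that stops with probability $1/N$ per step and must avoid the origin. Fix a threshold strictly between the walk's return probability $0.2822\ldots$ and $1$. The smallest deterministic finite module whose MDP upper bound meets the threshold has size $N^{\Theta(1)}$. The smallest such deterministic pushdown module, accepting as it reads the last label, has size $(\log N)^{\Theta(1)}$. The saving comes from a pushdown automaton of size $O(\log^4T)$ that follows a planar random walk exactly for $T$ steps with high probability. A stack does not, however, make the method complete. If the stopping branch is removed, every deterministic context-free violating module has MDP upper bound $1$.

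## 1 Introduction

Trace abstraction [1] verifies a program by covering its control-flow traces with automata. Li, Han and He [2] carry this idea to probabilistic programs with the rule

$$
\frac{\mathcal L(P)\subseteq\mathcal L(Q)\cup\mathcal L(A)\qquad \vdash\{\varphi_e\}\,Q\,\{\varphi_f\}\qquad \vdash_\beta\{\varphi_e\}\,\mathcal L(A)\,\{\varphi_f\}}{\vdash_\beta\{\varphi_e\}\,P\,\{\varphi_f\}}\qquad(\textsf{ProbTA})
$$

Its conclusion says that $P$ violates the specification with probability at most $\beta$. The *certified module* $Q$ contains only non-violating traces, and the *violating module* $A$ covers the rest.

The rule is complete because one may take $A=P$, which leaves the original problem as the third premise. To discharge that premise automatically, the algorithm of [2] forgets the meaning of the statements and computes the maximum reachability probability of $A$. This number is the *MDP upper bound*. It is noted in [2] that refinement is not guaranteed to decrease it.

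Finiteness of $A$ is not essential here. Reachability probabilities can also be computed for probabilistic pushdown automata [3, 4], which [2] lists among the more expressive models. It is therefore natural to ask whether pushdown modules give shorter proofs, and whether they give all proofs.

For a program with several independent counters, a stack looks of little use, since even the closed walks in $\mathbb Z^2$ do not form a context-free language [5]. A violating module, however, may give up on traces of small total probability. We show that this freedom lets one stack follow two counters for a very long time, and we bound that time from above.

Our results concern the random walk programs $P_N$ and $P_\infty$ of Section 2. All modules are deterministic and are evaluated by the MDP upper bound. Sizes refer to modules that accept as they read the last label.

- **An exponential saving.** A pushdown module of size $O(\varepsilon^{-1}\log^5(N/\varepsilon))$ bounds the violation probability of $P_N$ to within $\varepsilon$ (Theorem 4.3). A finite module needs size $N^{\Omega(1)}$ to prove any fixed bound below $1$ (Theorem 5.6).
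- **Optimality up to a polynomial.** A pushdown module needs size $\Omega((\log N)^{1/3})$ to prove any fixed bound below $1$ (Theorem 5.6).
- **Incompleteness.** For $P_\infty$, the MDP upper bound is $1$ whenever either module is deterministic context-free. The true probability can be made arbitrarily small by the choice of initial state (Theorem 5.7).

Section 2 presents the programs and the main ideas, and Section 3 fixes the definitions. Section 4 constructs the modules and Section 5 proves the lower bounds. Section 6 discusses related work and Section 7 concludes. Two random walk estimates are proved in the appendix.

## 2 Motivating Example

### 2.1 A Random Walk

**Example 2.1.** Let $X=(x,y,z)$ be three integer variables. Write $\oplus$ for fair choice, and $\oplus_{1/N}$ for the choice that takes its left branch with probability $1/N$. For $N\ge2$, the program $P_N$ is:

```
{ X = s ∧ go }
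while go ∧ X ≠ 0 do
    go ::= false  ⊕_{1/N}  ( (x ::= x+1 ⊕ x ::= x-1);
                             (y ::= y+1 ⊕ y ::= y-1);
                             (z ::= z+1 ⊕ z ::= z-1) )
done
{ X ≠ 0 }
```

The program $P_\infty$ is obtained by deleting the flag and the stopping branch, so it uses only fair coins. Unless stated otherwise, $s=(1,1,1)$.

The postcondition fails exactly when the walk reaches the origin. By symmetry, the violation probability $\mathbb P[P_\infty]$ is the return probability of the walk on the body-centred cubic lattice. Watson's integral [6] gives

$$\mathbb P[P_N]\le\mathbb P[P_\infty]=1-4\pi^3/\Gamma(1/4)^4=0.2822\ldots$$

Thus all these programs meet the threshold $\beta=0.3$.

### 2.2 Discussion

A finite module can store $X$ modulo $b$, and raise an alarm when all three residues vanish. False alarms occur at a rate of order $b^{-3}$, so $O(N)$ states suffice.

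A pushdown module can store $(x,y)$ exactly, as a sum of vectors at decreasing binary scales. At the point $(7,1)$, for instance, its stack might read, from bottom to top,

$$(4,0),\quad(2,2),\quad(1,-1).$$

The step $(1,-1)$ starts a carry that absorbs these entries, taking the values $(2,-2)$, $(4,0)$ and $(8,0)$. A carry reaches scale $2^k$ only when *both* coordinates are divisible by $2^k$. There are then no lower digits to remember.

An adversarial path can avoid such points and make an entry grow without bound. A random path meets them often enough to keep every entry small relative to its scale. Once $(x,y)$ is known exactly, it suffices to store $z$ modulo a number of order $\log N$.

The lower bound rests on pumping. An automaton soon admits two independent displacements that can be pumped into its input without its noticing. It must then raise an alarm on a two-dimensional set of positions, which the walk is likely to hit. The difficulty is that popping the stack may destroy a pumping opportunity before it is used. We show that, apart from a bounded number of exceptional periods, this requires the walk to return close to a line. That is much less likely.

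## 3 Preliminaries

**Traces.** Let $D=\{-1,1\}^3$. It generates the lattice $\Lambda$ of integer points whose three coordinates have equal parity. We always take $s\in\Lambda\setminus\{0\}$. The *displacement* $\operatorname{disp}(w)$ of $w\in D^*$ is the sum of its letters.

For $a\in D$, let $\rho_a$ be the label sequence of the loop iteration that adds $a$ to $X$. For $w=a_1\cdots a_n$ put
$$\rho_w=\rho_{a_1}\cdots\rho_{a_n},\qquad\langle w\rangle=\rho_w\,\mathsf{exit},$$
where the label $\mathsf{exit}$ assumes the negated guard. The *weight* of a trace is the product of its branch probabilities. Thus $\langle w\rangle$ has weight $(\theta/8)^{|w|}$, where $\theta=1-1/N$ for $P_N$ and $\theta=1$ for $P_\infty$.

Call $w$ a *first-passage word* if $s+\operatorname{disp}(w)=0$ and no proper prefix has this property. The violating traces are exactly the $\langle w\rangle$ with $w$ a first-passage word.

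Let $\omega_1,\omega_2,\ldots$ be independent and uniform in $D$. Put
$$\Delta_n=\omega_1+\dots+\omega_n,\qquad S_n=s+\Delta_n,\qquad\tau_0=\inf\{n:S_n=0\}.$$
The violation probability is $\mathbb E[\theta^{\tau_0}]$. We use the convention $\theta^\infty=0$, also when $\theta=1$.

**Modules.** A *mode* of a pushdown automaton is a pair of a state and a top stack symbol. A move either reads a letter or is silent, and it replaces the top symbol by at most two symbols. The initial stack has one symbol. All our automata are deterministic: a mode has either a single silent move, or no silent move and at most one move per letter.

The *size* of an automaton is its number of states plus its number of stack symbols. It is *finite* if it has one stack symbol and never changes its stack.

A *module* is such an automaton over the program labels, with a distinguished ending state. It accepts a trace if the move that reads the last label enters this state. The control-flow MDPs of [2] are finite modules. Every deterministic context-free set of program traces is accepted by some module, by the predicting-machine construction [7, Ch. 10], although that construction may increase the size.

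A module is *violating* if it accepts all violating traces. This is exactly the condition under which some $Q$ satisfies the first two premises of ProbTA.

**MDP Upper Bound.** A finite set of traces is *mergeable* if any two of its members first differ at the two branch labels of one probabilistic choice. Define
$$\mathbb P^U[A]=\sup\{\text{total weight of }\Pi:\ \Pi\subseteq\mathcal L(A)\cap\mathcal L(P)\text{ finite and mergeable}\}.$$
For a control-flow MDP contained in $P$, this is the MDP upper bound of [2]. Indeed, finitely many traces of one strategy are mergeable, and every finite mergeable set is followed by some finite-memory strategy. The definition makes sense for any language.

**Monitors.** It is convenient to work directly over $D$. A *monitor* is an automaton over $D$ in which every non-silent mode is either *ready*, with a move on every letter, or *dead*, with no move. It *clears* $w$ if some run from the initial configuration reads $w$ and ends in a ready mode. Prefixes of cleared words are cleared.

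A monitor is *sound* if $s+\operatorname{disp}(w)\neq0$ for every cleared $w$. Its *alarm time* is
$$\tau=\inf\{n:\omega_1\cdots\omega_n\text{ is not cleared}\}.$$

**Lemma 3.1.**

(a) *A violating module $A$ of size $m$ yields a sound monitor of size $O(m)$ with $\mathbb E[\theta^\tau]\le\mathbb P^U[A]$.*

(b) *A sound monitor of size $m$ that never empties its stack and has no infinite silent run yields a violating module $A$ of size $O(m)$ with $\mathbb P^U[A]\le\mathbb E[\theta^\tau]$.*

*Both constructions preserve finiteness.*

*Proof.* (a) The monitor simulates $A$. On reading $a$, it feeds $\rho_a$ to $A$ by silent moves, keeping the pending labels in its state. Suppose no label is pending and $A$ is in a non-silent mode. Then the monitor is dead if $A$ would enter its ending state on $\mathsf{exit}$, and ready otherwise.

A cleared word has no prefix $u$ with $\langle u\rangle$ accepted. It therefore has no first-passage prefix, so the monitor is sound.

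Let $w$ be a prefix-minimal word that is not cleared. Its proper prefixes avoid the origin, so $w$ is a prefix of a first-passage word. Hence $A$ can read $\rho_w$ and a further label, and the simulation reaches a non-silent mode after $\rho_w$. Since $w$ is not cleared, $A$ accepts $\langle w\rangle$. These minimal words form a prefix-free set, so any finitely many of their traces are mergeable. Their total weight is $\mathbb E[\theta^\tau]$.

(b) The module parses its input into iterations, simulates the monitor, and remembers whether the monitor has died. It accepts exactly those $\langle w\rangle$ for which $w$ is not cleared. It is violating by soundness.

A mergeable set of accepted traces corresponds to a prefix-free set of words $w$. The events that $\omega$ begins with $w$ are then disjoint, and $\tau\le|w|$ on each of them. So the total weight is at most $\mathbb E[\theta^\tau]$. ∎

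**Random Walk Estimates.** The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts indicate dependence on a parameter. Let $h_n(v)=\Pr[\Delta_n=v]$ and $G(v)=\sum_{n\ge0}h_n(v)$. The coordinates of $\Delta_n$ are independent binomial variables, so Stirling's formula gives the following standard bounds (see [8, Ch. 2]).

**Fact 3.2.** *For $n\ge1$ and $v\in\mathbb Z^3$,*
$$h_n(v)\le Cn^{-3/2}e^{-c|v|^2/n},\qquad\text{and hence}\qquad G(v)\le\frac{C}{1+|v|}.\tag{1}$$
*If $\lambda\ge1$, $n\ge\lambda^2$, $|v|\le\lambda\sqrt n$ and all coordinates of $v$ have the parity of $n$, then*
$$h_n(v)\ge c_\lambda n^{-3/2}.\tag{2}$$
*Both bounds on $h_n$ hold for the first two coordinates alone, with $n^{-1}$ in place of $n^{-3/2}$.*

For a set $H$ of points, the strong Markov property at the first visit gives
$$\Pr[\text{visit }H\text{ during }[t,t+\ell]]\ \ge\ \frac{\mathbb E[\text{number of visits to }H\text{ during }[t,t+\ell]]}{\sup_{u\in H}\mathbb E_u[\text{number of visits to }H\text{ during }[0,\ell]]},\tag{3}$$
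where $\mathbb E_u$ refers to the walk started at $u$.

## 4 Small Pushdown Modules

In this section $s=(1,1,1)$.

### 4.1 A Planar Counter

Let $Y_n\in\mathbb Z^2$ consist of the first two coordinates of $S_n$, and put $Y_{-1}=0$. The *valuation* $\nu(u)$ of $u\in\mathbb Z^2$ is the largest $k$ with $u\in2^k\mathbb Z^2$, and $\nu(0)=\infty$.

The counter is a stack of nonzero vectors, initially empty. At step $n=0,1,\ldots$ it sets the *carry* $g$ to $Y_n-Y_{n-1}$ and executes:

```
while the stack is nonempty and ν(top) ≤ ν(g) do  g ::= g + pop()  done;
if g ≠ 0 then push(g)
```

After step $n$, the entries $u_1,\ldots,u_r$, listed from the bottom, sum to $Y_n$ and satisfy $\nu(u_1)>\dots>\nu(u_r)$. It follows that
$$\nu(u_1+\dots+u_k)=\nu(u_k)<\infty\qquad(1\le k\le r).\tag{4}$$
In particular, $Y_n=0$ if and only if the stack is empty.

**Lemma 4.1.** *Every value of the carry during step $n$ has the form $Y_n-Y_i$, where $-1\le i<n$ and*
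$$\nu(Y_j)\le\min\{\nu(Y_i),\nu(Y_n)\}\qquad\text{for all }i<j<n.$$

*Proof.* We maintain the following invariant after step $n$. There are times $t_0<\dots<t_r=n$ such that $Y_{t_k}=u_1+\dots+u_k$ for $0\le k\le r$, and
$$\nu(Y_j)\le\nu(Y_{t_k})\qquad\text{whenever }1\le k\le r\text{ and }t_{k-1}<j\le n.$$
It holds for $n=-1$, with $r=0$.

Assume it after step $n-1$. When the stack has height $k$ during the loop of step $n$, the carry is $Y_n-Y_{t_k}$. By (4), the loop pops $u_k$ exactly when $\nu(Y_{t_k})\le\nu(Y_n)$.

For $k=r$ there is no $j$ strictly between $t_k$ and $n$. For $k<r$, the entry $u_{k+1}$ has been popped, so for $t_k<j<n$,
$$\nu(Y_j)\le\nu(Y_{t_{k+1}})\le\min\{\nu(Y_{t_k}),\nu(Y_n)\}.$$
This proves the claim about the carry.

Suppose the loop stops at height $k$. If $g=0$, then $k=0$ and $Y_n=0$, and we put $t_0=n$. Otherwise we put $t_{k+1}=n$. The claim just proved gives the invariant for the new entry. The older entries keep it, because $\nu(Y_n)<\nu(Y_{t_k})$ if $k\ge1$. ∎

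Thus a carry at scale $2^k$ is the displacement of a stretch of the walk that avoids $2^{k+1}\mathbb Z^2$. In the plane, such stretches are short.

**Lemma 4.2.** *There is a constant $C_0$ such that, for every integer $T\ge2$, with probability at least $1-1/T$ all carries up to step $T$ lie in*
$$F_T=\{2^kd:\ 1\le2^k\le T+1,\ d\in\mathbb Z^2,\ |d|_\infty\le C_0(\log T)^{3/2}\}.$$
*This set has $O(\log^4T)$ elements.*

*Proof.* Fix $k\ge 0$ with $2^k\le T+1$ and put $q=2^{k+1}$. From any position of the planar walk, choose a point $u\in q\mathbb Z^2$ within distance $q$. By the planar form of (2), the expected number of visits to $u$ between $q^2$ and $2q^2$ steps later is at least $c$. Starting from $u$, the expected number of visits to $u$ in $2q^2$ steps is at most $1+\sum_{n\le2q^2}C/n\le C\log T$. By (3), the walk enters $q\mathbb Z^2$ in the next $2q^2$ steps with probability at least $c/\log T$.

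Put $\ell_k=\lceil C4^k\log^2T\rceil$ with $C$ large. By the Markov property, the probability of avoiding $2^{k+1}\mathbb Z^2$ for the $\ell_k$ steps after a given time is at most $T^{-10}$. By Hoeffding's inequality, for given $0\le i<n\le T$, the bound
$$|Y_n-Y_i|_\infty\le C\sqrt{(n-i)\log T}$$
also fails with probability at most $T^{-10}$. A union bound over all $k$ and all times in $[0,T]$ shows that, with probability at least $1-1/T$, none of these failures occurs.

In that case consider a nonzero carry $g=Y_n-Y_i$ as in Lemma 4.1, and let $k=\min\{\nu(Y_i),\nu(Y_n)\}$. Then $g\in2^k\mathbb Z^2$, so $2^k\le|g|_\infty\le T+1$. The walk avoids $2^{k+1}\mathbb Z^2$ strictly between $i$ and $n$, so $n-\max(i,0)\le\ell_k$. Hence
$$|g|_\infty\le1+C\sqrt{\ell_k\log T}\le C_02^k(\log T)^{3/2}.$$
Finally, $F_T$ has $O(\log T)$ scales with $O(\log^3T)$ vectors each. ∎

### 4.2 From the Counter to a Module

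**Theorem 4.3.** *Let $s=(1,1,1)$, $N\ge2$ and $0<\varepsilon<1$. Then $P_N$ has a pushdown violating module of size $O(\varepsilon^{-1}\log^5(N/\varepsilon))$ and a finite violating module of size $O(N/\varepsilon)$, each satisfying*
$$\mathbb P^U[A]\le\mathbb P[P_N]+\varepsilon.$$

*Proof.* By Lemma 3.1(b), it suffices to construct monitors.

The pushdown monitor has parameters $T$ and $b\ge2$. It runs the planar counter above a bottom marker, with stack symbols from $F_T$. Its state holds the carry, also from $F_T$, and the residue of $z$ modulo $b$. It dies in two cases:

1. a carry would leave $F_T$;
2. after an update, the counter is empty and $z\equiv0\pmod b$.

Until it dies, it represents $(x,y)$ exactly, so it is sound. Its silent runs are finite, and its size is $O(b\log^4T)$.

If $\tau\le T$ and $\tau<\tau_0$, then either a carry has left $F_T$, or the walk has visited $(0,0,jb)$ for some $1\le|j|\le T+1$. By Lemma 4.2 and (1),
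$$\mathbb E[\theta^\tau]\le\mathbb E[\theta^{\tau_0}]+\theta^T+\frac1T+\sum_{1\le|j|\le T+1}\frac{C}{|j|b}\le\mathbb P[P_N]+e^{-T/N}+\frac1T+\frac{C\log T}{b}.$$
Take $T=\lceil3N/\varepsilon\rceil$, and let $b$ be a sufficiently large constant times $\varepsilon^{-1}\log T$, rounded up. Each error term is then at most $\varepsilon/3$.

The finite monitor stores $S_n$ modulo $b\ge4$ and dies on $b\mathbb Z^3$. Every nonzero $v\in b\mathbb Z^3$ has $|v-s|\ge|v|/2$. So for $n\ge1$, (1) gives
$$\Pr[S_n\in b\mathbb Z^3\setminus\{0\}]\le Cn^{-3/2}\sum_{j\in\mathbb Z^3\setminus\{0\}}e^{-cb^2|j|^2/n}\le Cb^{-3}.$$
Therefore $\mathbb E[\theta^\tau]-\mathbb E[\theta^{\tau_0}]\le Cb^{-3}\sum_n\theta^n\le CN/b^3$. It suffices to take $b^3$ of order $N/\varepsilon$. ∎

**Remark 4.4.** The pushdown module can be evaluated without unfolding its stack. For a state and a top symbol $u$, consider the probabilities that, before the program stops, $u$ is popped in a given state or the monitor dies first. They solve a linear system whose coefficients are the same quantities for symbols of smaller valuation. Hence $\mathbb E[\theta^\tau]$ can be computed with a number of arithmetic operations polynomial in the size of the module.

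## 5 Lower Bounds via Pumping

In this section $s\in\Lambda\setminus\{0\}$ is arbitrary. We fix a sound monitor of size $m$.

### 5.1 Types and Pumps

Consider a finite run from the initial configuration that ends with a nonempty stack. We call its positions *nodes*. Let a node have mode $(p,Z)$.

- It is *closed* if the stack later becomes lower than it is at this node. If this first happens in state $r$, the node has *type* $[p,Z,r]$. The part of the run from the node to that moment is its *block*.
- Otherwise it is *open*, and has type $[p,Z]$.

When the run is extended, closed nodes keep their types, while open nodes may close.

The types are the nonterminals of the usual grammar of the automaton. Consider a move from $(p,Z)$ to state $p'$ that reads $a$, where $a$ is empty for a silent move. It contributes the following rules, for all states $r,r'$.

| $Z$ is replaced by | Closed types | Open types |
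|---|---|---|
| nothing | $[p,Z,p']\to a$ | none |
| $Z'$ | $[p,Z,r]\to a[p',Z',r]$ | $[p,Z]\to a[p',Z']$ |
| $Z'$ above $Z''$ | $[p,Z,r]\to a[p',Z',r'][r',Z'',r]$ | $[p,Z]\to a[p',Z']$ and $[p,Z]\to a[p',Z',r'][r',Z'']$ |

In addition, each open type has a rule producing the empty word.

Derivation trees from the open type of the initial mode correspond to runs, node for node. The unique open leaf gives the final mode. The subtree at a closed node consists of closed nodes, and yields the word read in its block.

For a general monitor let $M\le m^3$ be the number of types, and put $K=2^{M+2}$. For a finite monitor only open types occur and all trees are paths. In that case let $M<m$ be the number of states, and put $K=2m$. We call $K$ the *pumping constant*. In both cases, a tree with at most $M+1$ nodes on each branch yields at most $K/2$ letters. Any selection of these letters has displacement of norm at most $K$.

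A *pump* of a type $B$ is a vector $\operatorname{disp}(uu')$ of norm at most $K$, where $B\Rightarrow^+uBu'$ and $u,u'\in D^*$. The pumps of a node are those of its type.

**Lemma 5.1.**

(a) *If a run clearing $w$ has nodes with pumps $v_1$ and $v_2$, then $s+\operatorname{disp}(w)\notin-(\mathbb Nv_1+\mathbb Nv_2)$.*

(b) *If a linear subspace $W$ contains all pumps of the non-leaf nodes of a derivation tree, then the displacement of its yield is within distance $K$ of $W$.*

*Proof.* (a) Insert the two pumping derivations $i$ and $j$ times. The open leaf keeps its type, so the new run ends in the same ready mode. Soundness gives $s+\operatorname{disp}(w)+iv_1+jv_2\ne0$.

(b) If some branch has more than $M$ nodes, choose a subtree whose longest branch has exactly $M+1$. Two nodes on that branch have the same type. Replace the subtree at the upper one by the subtree at the lower one. This subtracts a pump of a non-leaf node from the displacement, and creates no new non-leaf node. Repeat until every branch has at most $M$ nodes. The remaining displacement has norm at most $K$. ∎

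### 5.2 Persistence of Pumps

For $n<\tau$, let $R_n$ be the run clearing $\omega_1\cdots\omega_n$. By determinism it is unique, and each of these runs extends the previous one. Let $V_n\subseteq\mathbb R^3$ be the span of the pumps of the closed nodes of $R_n$. These spaces increase with $n$.

Pumps of closed nodes remain available in all later runs. The next lemma gives a condition under which a pump of an open node also remains available.

**Lemma 5.2.** *Let $t\le t'<\tau$ and $V_t=V_{t'}$. Let $W\supseteq V_t$ be a linear subspace with*
$$\operatorname{dist}(\Delta_n,W)>2K\qquad\text{for all }t\le n\le t'.$$
*Then $R_t$ has an open node with a pump outside $W$, and the first such node is still open in $R_{t'}$.*

*Proof.* By Lemma 5.1(b), some node of $R_t$ has a pump outside $W$. Every such node is open, because $V_t\subseteq W$. Let $i$ be the first.

Truncate $R_t$ at $i$. Every earlier node has the same type in the truncated run as in $R_t$. This is clear if it is closed in the truncated run. If it is open there, its stack is no higher than that of $i$, so it stays open as long as $i$ does. Thus all pumps of the nodes before $i$ lie in $W$, and $i$ is a leaf of the truncated tree. By Lemma 5.1(b), the displacement read up to $i$ is within $K$ of $W$.

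Suppose that $i$ is closed in $R_{t'}$. Its block ends when $n$ letters have been read, for some $t\le n\le t'$. All pumps in its subtree lie in $V_{t'}\subseteq W$. By Lemma 5.1(b), the displacement of the block is also within $K$ of $W$. Adding the two displacements gives $\operatorname{dist}(\Delta_n,W)\le2K$, a contradiction. ∎

### 5.3 The Alarm Time

We compare the probability of approaching a line with that of hitting a planar cone of lattice points. Both lemmas are proved in Appendix A.

**Lemma 5.3.** *Let $K\ge2$ and $t\ge K^8$. From any starting point in $\Lambda$, the walk comes within distance $2K$ of a given line during $[t,4t]$ with probability at most $C/\log t$.*

**Lemma 5.4.** *Let $K\ge2$, $\lambda\ge1$ and $t\ge\max\{K^8,(\lambda+2)^2\}$. Let $v_1,v_2\in\Lambda$ be linearly independent, of norm at most $K$. From any starting point in $\Lambda$ of norm at most $\lambda\sqrt t$, the walk visits $-(\mathbb Nv_1+\mathbb Nv_2)$ during $[t,2t]$ with probability at least $c_\lambda/\log K$.*

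The second bound exceeds the first once $t$ is a large power of $K$.

**Theorem 5.5.** *For every $0<\delta<1$ there is $c_\delta>0$ with the following property. If $T$ is sufficiently large in terms of $\delta$ and $s$, then every sound monitor with $\Pr[\tau>T]\ge\delta$ has pumping constant $K\ge T^{c_\delta}$.*

*Proof.* We may assume $K\le T^{1/16}$. An *epoch* is an interval $[t,4t]$, where $t$ is a power of $4$ and $\sqrt T\le t\le T/4$. There are $J\ge c\log T$ epochs. Each has $t\ge K^8$ and, for large $T$, also $|s|\le\sqrt t$.

Call an epoch *eventful* if $t<\tau\le4t$, or if $\tau>4t$ and $V_{4t}\neq V_t$. The alarm occurs at most once and the dimension of $V_n$ increases at most three times. So on every input at most four epochs are eventful. We now fix an epoch and bound from below the probability that it is eventful.

*Choice of two vectors.* Let $v_1$ be a nonzero pump in $R_t$. Take it from a closed node if possible, and otherwise from the first open node that has one. Choose a pump $v_2\notin\mathbb Rv_1$ in $R_{2t}$ by the same rule. Break ties in a fixed way. If the run or the pump does not exist, use instead a vector of $D$, lying outside $\mathbb Rv_1$ in the case of $v_2$.

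In all cases $v_1,v_2\in\Lambda$ are linearly independent and have norm at most $K$. The vector $v_1$ is determined by the first $t$ letters, and $v_2$ by the first $2t$.

*Two events.* Let $\mathsf{Near}$ be the event that $|\Delta_n|\le2K$ for some $n\in[t,4t]$, or that $\operatorname{dist}(\Delta_n,\mathbb Rv_1)\le2K$ for some $n\in[2t,4t]$. Apply Lemma 5.3 from time $0$ to any line through the origin, and from time $t$ to $\mathbb Rv_1$. This gives
$$\Pr[\mathsf{Near}]\le C/\log T.$$

Let $\mathsf{Hit}$ be the event that $S_n\in-(\mathbb Nv_1+\mathbb Nv_2)$ for some $n\in[3t,4t]$. Put $\lambda=1+\sqrt{12/\delta}$. Since $\mathbb E|\Delta_{2t}|^2=6t$, Markov's inequality gives
$$\Pr[\tau>2t,\ |S_{2t}|\le\lambda\sqrt t]\ge\delta/2.$$
This event is determined by the first $2t$ letters. Applying Lemma 5.4 from time $2t$ gives
$$\Pr[\tau>2t,\ \mathsf{Hit}]\ge\frac{\delta c_\lambda}{2\log K}.$$

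*A hit makes the epoch eventful.* Suppose that $\tau>2t$ and $\mathsf{Hit}$ hold, that $\mathsf{Near}$ fails, and that the epoch is not eventful. Then $\tau>4t$ and $V_t=V_{2t}=V_{4t}$.

If $V_t\ne\{0\}$, then $v_1$ is a pump of a closed node. Otherwise Lemma 5.2, with $W=\{0\}$ on $[t,4t]$, shows that it is a pump of a node that stays open up to $R_{4t}$.

Likewise, if $V_{2t}\not\subseteq\mathbb Rv_1$, then $v_2$ is a pump of a closed node. Otherwise Lemma 5.2, with $W=\mathbb Rv_1$ on $[2t,4t]$, shows that it is a pump of a node that stays open up to $R_{4t}$.

So every $R_n$ with $3t\le n\le4t$ has nodes with pumps $v_1$ and $v_2$. By Lemma 5.1(a), this contradicts $\mathsf{Hit}$.

*Summation.* Each epoch is therefore eventful with probability at least $\Pr[\tau>2t,\ \mathsf{Hit}]-\Pr[\mathsf{Near}]$. Summing over the epochs,
$$4\ge J\left(\frac{\delta c_\lambda}{2\log K}-\frac{C}{\log T}\right).$$
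As $J\ge c\log T$, we obtain $\log K\ge c_\delta\log T$. ∎

### 5.4 Consequences for the Proof Rule

**Theorem 5.6.** *For every $0<\beta<1$ there is $c_\beta>0$ with the following property. Let $s\in\Lambda\setminus\{0\}$, and let $N$ be sufficiently large in terms of $\beta$ and $s$. Then every pushdown violating module $A$ for $P_N$ with $\mathbb P^U[A]\le\beta$ has size at least $c_\beta(\log N)^{1/3}$. If $A$ is finite, it has size at least $N^{c_\beta}$.*

*Proof.* Let $A$ have size $m$, and take the monitor of Lemma 3.1(a). Put $\delta=(1-\beta)/2$ and $T=\lfloor\delta N\rfloor$. Then
$$\beta\ge\mathbb E[\theta^\tau]\ge\theta^T\Pr[\tau\le T]\ge1-T/N-\Pr[\tau>T],$$
so $\Pr[\tau>T]\ge\delta$. Theorem 5.5 gives $K\ge T^{c_\delta}$. The claims follow because $K=2^{O(m^3)}$ in general, and $K=O(m)$ if $A$ is finite. ∎

For $s=(1,1,1)$ and any fixed $\beta$ with $\mathbb P[P_\infty]<\beta<1$, Theorems 4.3 and 5.6 bound the least size of a violating module with $\mathbb P^U[A]\le\beta$ as follows.

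| Module | Lower bound | Upper bound |
|---|---|---|
| finite | $N^{\Omega(1)}$ | $O(N)$ |
| pushdown | $\Omega((\log N)^{1/3})$ | $O(\log^5N)$ |

Without the stopping branch, no size is enough.

**Theorem 5.7.** *Let $s\in\Lambda\setminus\{0\}$, and let the languages of $Q$ and $A$ satisfy the first two premises of ProbTA for $P_\infty$. If either language is deterministic context-free, then $\mathbb P^U[A]=1$. On the other hand, $\mathbb P[P_\infty]\le C/|s|$.*

*Proof.* The sets $\mathcal L(P_\infty)\cap\mathcal L(A)$ and $\mathcal L(P_\infty)\setminus\mathcal L(Q)$ both contain all violating traces, and both are contained in $\mathcal L(A)$. One of them is deterministic context-free, since this class is closed under complement and under intersection with regular languages. That set is accepted by a violating module.

Lemma 3.1(a) now gives a sound monitor with $\Pr[\tau<\infty]\le\mathbb P^U[A]$. If $\mathbb P^U[A]<1$, there is $\delta>0$ with $\Pr[\tau>T]\ge\delta$ for every $T$. This contradicts Theorem 5.5, as $K$ is fixed. Finally, $\mathbb P[P_\infty]\le G(-s)\le C/|s|$ by (1). ∎

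**Remark 5.8.** Non-termination is not needed. Give $P_\infty$ an unconstrained integer input $n$, add $n>0$ to the guard, and decrement $n$ in each iteration. Every execution now terminates. The violating traces are still indexed by the first-passage words, so the same proof applies. The split conditions of [2] do not help either. Among finitely many of them, one admits arbitrarily large $n$, and the module must accept every first-passage trace after that condition.

## 6 Related Work

**Trace Abstraction.** Smith, Hsu and Albarghouthi [9] first combined trace abstraction with probability. The rule, the notion of mergeable traces and the MDP upper bound studied here are due to Li, Han and He [2]. The approach is developed further, with finite automata, as structural abstraction in [10]. Theorem 5.7 is consistent with the completeness theorem of [2], whose third premise is semantic. To our knowledge, neither size bounds nor incompleteness have previously been shown for pushdown modules.

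**Infinite Markov Chains.** The walk $P_\infty$ is not *decisive* in the sense of Abdulla, Ben Henda and Mayr [11], whereas every finite chain is. The qualitative failure of finite modules on $P_\infty$ is therefore to be expected. Pushdown chains need not be decisive, so that observation does not apply to them. Indeed, Barbot, Bouyer and Haddad [12] use one-dimensional walks as abstractions in order to analyse non-decisive chains. Their abstractions, like supermartingale certificates [13], impose numerical inequalities on states and fall outside our lower bound.

**Formal Languages.** Sin'ya [14] exhibits languages that regular languages cannot approximate in density. Meyer and Fischer [15] prove large size gaps between finite and deterministic pushdown automata that accept the same, specially constructed language. Our gap holds although the finite automaton may choose any over-approximation that meets the threshold.

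**Origins of the Techniques.** Lemma 5.1 adapts the tree surgery in Parikh's theorem [16]. Bounding the displacement of a block is the idea behind the triangulations of Muller and Schupp [5]. Open nodes are a finite-run version of the minima used by Esparza, Kučera and Mayr [3]. The stack in Section 4 records the suffix maxima of $\nu(Y_n)$, as in the classical construction of Cartesian trees [17]. The hitting estimates use standard potential-theoretic arguments [8].

## 7 Conclusion

On a three-counter program without recursion, deterministic pushdown modules reduce the size of a ProbTA proof by the MDP upper bound from $N^{\Theta(1)}$ to $(\log N)^{\Theta(1)}$. When the walk never stops, they prove nothing below $1$.

We have not determined the exponents in the size bounds. Our lower bound also leaves open whether a nondeterministic context-free violating module, or a higher-order one, can prove a non-trivial bound for $P_\infty$.

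## A Supplementary Proofs

### A.1 Proof of Lemma 5.3

We may assume that $t$ exceeds any given absolute constant, since otherwise the bound is trivial. Let $H$ be the set of points of $\Lambda$ within distance $2K$ of the line.

A slab of unit thickness orthogonal to the line contains at most $CK^2$ points of $H$. Summing (1) over these slabs shows that, from any start, the walk is in $H$ at time $n\ge1$ with probability at most $CK^2/n$. So the expected number of visits to $H$ during $[t,5t]$ is at most $CK^2$.

Now start at $u\in H$ and let $n\ge100K^2$. The ball of radius $\sqrt n$ about $u$ contains a cylinder of radius $2K$ and length $\sqrt n$ around the line. By comparison of volumes, each of the two cosets of $2\mathbb Z^3$ in $\Lambda$ has at least $cK^2\sqrt n$ points in this cylinder. By (2), the walk is in $H$ at time $n$ with probability at least $cK^2/n$. Its expected number of visits to $H$ during $[0,t]$ is therefore at least
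$$cK^2\log\frac{t}{100K^2}\ge cK^2\log t,$$
where we used $K^2\le t^{1/4}$.

The strong Markov property at the first visit in $[t,4t]$ gives
$$\Pr[\text{visit }H\text{ during }[t,4t]]\cdot cK^2\log t\le CK^2.\qquad∎$$

### A.2 Proof of Lemma 5.4

Put $\alpha=\sqrt t/|v_1|$, $\gamma=\sqrt t/|v_2|$ and $\mu=\alpha\gamma/\sqrt t$. Let
$$H=\{-iv_1-jv_2:\ i,j\in\mathbb N,\ i\le\alpha,\ j\le\gamma\}.$$
This set has at least $\alpha\gamma$ points, all within distance $(\lambda+2)\sqrt t$ of the start. For each of them, at least $t/2$ times in $[t,2t]$ have the right parity. By (2), the expected number of visits to $H$ during $[t,2t]$ is at least $c_\lambda\mu$.

By (1), the expected total number of visits to $H$ from any of its points is at most
$$C\sum_{|j|\le\gamma}\ \sum_{|i|\le\alpha}\frac1{1+|iv_1+jv_2|}.\tag{5}$$
In view of (3), it remains to bound (5) by $C\mu\log K$.

Fix $j$. The points $iv_1+jv_2$ lie on a line, with spacing $|v_1|$. The cross product $v_1\times v_2$ is a nonzero integer vector, so this line is at distance at least $|j|/K$ from the origin. On each side of the point of the line nearest to the origin, number the points $k=0,1,\ldots$ outwards. The $k$th has norm at least $\max\{|j|/K,\ k|v_1|\}$. Comparing with an integral, the inner sum is at most
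$$C\sum_{0\le k\le2\alpha}\frac1{(1+|j|)/K+k|v_1|}\le\frac{CK}{1+|j|}+\frac C{|v_1|}\log\Big(1+\frac{2K\sqrt t}{1+|j|}\Big).$$

The first terms sum over $j$ to at most $CK\log t$. This is at most $C\mu$, because $\mu\ge\sqrt t/K^2$ and $K^3\le t^{3/8}$.

For the second terms, $\sqrt t\le K\gamma$ gives
$$\log\Big(1+\frac{2K\sqrt t}{1+|j|}\Big)\le\log(3K^2)+\log\frac{1+\gamma}{1+|j|}.$$
The last logarithms sum over $|j|\le\gamma$ to at most
$$2\int_0^{1+\gamma}\log\frac{1+\gamma}{r}\,dr=2(1+\gamma).$$
Since $\gamma\ge1$, the second terms contribute at most $C\gamma|v_1|^{-1}\log K=C\mu\log K$. This bounds (5) as required. ∎
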